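\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\qed}{\ensuremath{\square}}

\begin{document}

\title{Exponential convergence at non-elementary cost in adaptive importance sampling for Perron--Frobenius eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exponential convergence theorems for adaptive importance sampling count iterations. This paper determines what remains of them when simulated transitions are counted. Desai's eigenvalue algorithm is considered with a positive floor on the iterates and no other truncation. With sufficiently many replications it is shown to converge exponentially, almost surely, for every finite irreducible matrix. Yet for every strictly positive matrix of order $d+1\geq3$, and every initial vector other than the eigenvector, the probability that the error exceeds a fixed tolerance after $t$ transitions is $(1-1/d+o(1))^{\log^*t}$, where $\log^*$ is the inverse of the tower function. For such matrices there are initial vectors, wrong by only a polynomial factor, from which with probability at least one half the cost is a tower of exponentials of height proportional to~$d$.
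If the eigenvalue estimate is confined as in the proof in~\cite{meester}, the worst-case error probability is $t^{-1/m+o(1)}$, where $m\geq2$ is the largest distance to the return state; this lower bound also applies to the algorithm for Markov chain expectations. A ceiling on the iterates restores exponential decay.
\end{abstract}

\section{Introduction}
Exponentially convergent adaptive Monte Carlo goes back to Booth~\cite{booth}. Proofs for expected scores of Markov chains were given by Kollman et al~\cite{KBCP} and Baggerly et al~\cite{BCP}, and Meester~\cite{meester} extended them to most of the class of expectations for which Awad et al~\cite{awad} had found Markov zero-variance measures. Desai~\cite{desai} and Desai and Glynn~\cite{DG} applied the same idea to the Perron--Frobenius eigenvalue $\me^{-\alpha^*}$ and eigenvector $\mu^*$ of a nonnegative matrix, using a regenerative representation (see also~\cite{GD}). Their algorithm first estimates $\alpha^*$ by the root $\hat\alpha$ of an empirical equation and then uses this root to estimate $\mu^*$. Meester~\cite[\S6]{meester} pointed out a gap in the convergence proof for this algorithm and supplied a new one.

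Two questions remain. First, that proof treats roots $\hat\alpha\leq\alpha_{\max}$, where $\alpha_{\max}>\alpha^*$ is so small that the scores have finite means. The root need not obey this bound, and enforcing it requires spectral information about the matrix. Second, the results of~\cite{meester} are rates per iteration, while the cost of an iteration depends on the current iterate, which is bounded from below but not from above. It is therefore open which guarantee holds for a given computing budget, the usual standard for simulation estimators~\cite{GW}. That a zero-variance measure can produce trajectories that never terminate was noted by L'Ecuyer and Tuffin~\cite{LT}, and that a convergent adaptive MCMC algorithm can perform worse than every nonadaptive one was shown by \L atuszy\'nski and Rosenthal~\cite{LR}. In the present setting the state space is finite and every sampling measure has trajectories of finite expected length; no budget bounds for these algorithms appear to be known.

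The purpose of this paper is to answer both questions. The bound on the root turns out to be unnecessary for convergence. Without it, however, the error probability at budget $t$ decays more slowly than the reciprocal of any iterated logarithm of $t$. This happens for every strictly positive matrix of order at least three, however large the number of replications and however good the (inexact) initial vector. For large numbers of replications the exact rate is found, and it depends on nothing but the order of the matrix. Throughout, the algorithm is the one described in~\cite[\S6]{meester}, with a floor as in Assumption~4c of that paper; the thesis~\cite{desai} is cited through that account.

Sections~\ref{setup} and~\ref{algorithm} describe the problem, the algorithm and the budget. In Section~\ref{convergence} exponential convergence is proved for all irreducible matrices. The scheme of the proof, local contraction combined with a visiting argument, is that of~\cite{KBCP,BCP,meester}. The visiting argument is new, because Markov's inequality is of no use when the iterates can have infinite mean. Section~\ref{budget} contains the main results. The mechanism is that an overestimated state traps the trajectories, and the score of a long trajectory fluctuates on an exponential scale. The next estimates are then either tiny or exponentially larger than the present ones. By an exchangeability argument the number of large ones is almost uniform on $\{0,\ldots,d\}$, whatever the number of replications. Section~\ref{confined} treats the confined root and the algorithm for expectations, and Section~\ref{perspective} discusses the effect of a ceiling.

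\section{The eigenvalue problem and its importance sampling measures}
\label{setup}
Let $S=\{0,\ldots,d\}$, $A=S\setminus\{0\}$, $d\geq1$, and let $P$ be an irreducible substochastic matrix on $S$. A pair $(x,y)$ with $P(x,y)>0$ is called an edge. Let $p$ be the smallest positive entry of $P$ and $m\leq d$ the largest distance, along edges, from a state in $A$ to the return state~$0$. Write $P\mu^*=\me^{-\alpha^*}\mu^*$ for the Perron--Frobenius equation, with $\mu^*(0)=1$. Then $\alpha^*\geq0$ and $p\,\mu^*(y)\leq\mu^*(x)$ on every edge, whence $p^d\leq\mu^*\leq p^{-d}$.

Fix a \emph{floor} $\epsilon$ with $0<\epsilon(x)\leq\min(1,\mu^*(x))$ for $x\in A$, for example $\epsilon\equiv p^d$, and let $\epsilon_0$ be its smallest entry. Let $\calN$ be the set of vectors $\nu$ with $\nu(0)=1$ and $\nu\geq\epsilon$ on $A$. The maximum norm over $S$ is used, so $\norm{\nu}\geq1$. For $\nu\in\calN$ define
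\[
Q_\nu(x,y)=\frac{P(x,y)\nu(y)}{(P\nu)(x)},\qquad
l_\nu(x,y)=\frac{(P\nu)(x)}{\nu(y)},\qquad
\phi_\nu(x)=\log\frac{(P\nu)(x)}{\nu(x)}.
\]
A \emph{trajectory} from $x\in S$ is a chain with kernel $Q_\nu$ and $X_0=x$, stopped at $\tau=\inf\{n\geq1:X_n=0\}$. Its law and expectation are denoted by $\QQ_{\nu,x}$ and $\EE_{\nu,x}$. Its \emph{score} at $\alpha\in\mathbb{R}$ is
\begin{equation}
\label{score}
Y(\alpha)=\prod_{i=1}^\tau\me^\alpha l_\nu(X_{i-1},X_i)
=\nu(X_0)\exp\sum_{i=0}^{\tau-1}\bigl(\alpha+\phi_\nu(X_i)\bigr).
\end{equation}
The mean $\mu_x(\alpha)=\EE_{\nu,x}[Y(\alpha)]$ is the sum of $\me^{\alpha\tau}\prod_iP(X_{i-1},X_i)$ over all trajectories from $x$, so it does not depend on $\nu$, and $\mu_x(0)\leq1$. It is finite and smooth for $\alpha<\alpha_0$, where $\me^{-\alpha_0}$ is the spectral radius of the restriction of $P$ to $A$; irreducibility gives $\alpha_0>\alpha^*$. Taking $\nu=\mu^*$ in~\eqref{score} shows $\mu_x(\alpha^*)=\mu^*(x)$.

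\subsection{Bounds}
On every edge $l_\nu=P/Q_\nu$ and
\begin{equation}
\label{edge}
Q_\nu\geq p\epsilon_0/\norm{\nu},\qquad
p\leq l_\nu\leq\min\bigl(1/Q_\nu,\ \norm{\nu}/\epsilon_0\bigr).
\end{equation}
Hence $\QQ_{\nu,x}(\tau\leq m)\geq(p\epsilon_0/\norm{\nu})^m$ for $x\in A$. So $\tau$ has a geometric tail, uniformly on bounded subsets of $\calN$, and
\begin{equation}
\label{meantau}
\EE_{\nu,x}[\tau]\leq C\norm{\nu}^m,\qquad x\in S.
\end{equation}
Here and below $C$ and $c$ denote positive finite constants that may change from line to line.

\section{Adaptive importance sampling on a budget}
\label{algorithm}
Given a number of replications $R$ and $\mu^{(0)}\in\calN$, an iteration turns $\nu=\mu^{(n)}$ into $\nu'=\mu^{(n+1)}$ as follows:
\begin{enumerate}[label=\bf\arabic*.]
\item For each $x\in S$ simulate $R$ trajectories under $\QQ_{\nu,x}$, all independent. Let $\hat\mu_x(\alpha)$ be their average score.
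\item Let $\hat\alpha$ be the real root of $\hat\mu_0(\alpha)=1$.
\item Set $\nu'(0)=1$ and $\nu'(x)=\max(\epsilon(x),\hat\mu_x(\hat\alpha))$ for $x\in A$.
\end{enumerate}
The notation $\PP_\nu$, $\EE_\nu$ refers to the algorithm started at $\nu$. From $l_\nu\geq p$, and from $\mu_0(-u)\leq\me^{-u}$ with Markov's inequality,
\begin{equation}
\label{root}
\hat\alpha\leq\log(1/p),\qquad\PP_\nu(\hat\alpha<-u)\leq\me^{-u}\quad(u\geq0).
\end{equation}

The \emph{cost} $W$ of an iteration is the number of transitions simulated in it. Let $\mu^{[t]}$ be the last iterate obtained at total cost at most $t$, and define the error probability
\[
F_\delta(t)=\PP\bigl(\norm{\mu^{[t]}-\mu^*}>\delta\bigr),\qquad\delta>0.
\]
Let $\tow(0)=1$, $\tow(n+1)=\me^{\tow(n)}$ and $\log^*t=\min\{n:\tow(n)\geq t\}$. Two facts about sequences $y_n\geq1$ will be used:
\begin{align}
a\geq1,\ y_{n+1}\leq\exp(y_n^a)\ &\Longrightarrow\ \log^*y_n\leq n+\log^*y_0+C_a,\label{towup}\\
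0<a\leq1,\ y_0^{a/2}\geq2/a,\ y_{n+1}\geq\exp(y_n^a)\ &\Longrightarrow\ y_n\geq\tow(n)^2.\label{towlow}
\end{align}
Indeed, $v_n=\max(y_n^{2a},4a^2)$ satisfies $v_{n+1}\leq\me^{v_n}$ in the first case, and $v_n=y_n^{a/2}$ satisfies $v_{n+1}\geq\me^{v_n}$ in the second.

\section{Exponential convergence with an unconfined root}
\label{convergence}
\begin{theorem}
\label{convthm}
For every irreducible $P$ and every floor an $R_0$ exists such that for $R\geq R_0$ and all $\mu^{(0)}\in\calN$ one has $2^n\norm{\mu^{(n)}-\mu^*}\to0$ a.s. Moreover, for a $\rho<1$ that may depend on $R$, and every $\delta>0$,
\begin{equation}
\label{geom}
\PP\Bigl(\sup_{j\geq n}\norm{\mu^{(j)}-\mu^*}>\delta\Bigr)\leq C_\delta\,\rho^n.
\end{equation}
\end{theorem}
Two lemmas are needed. The first covers ground also covered in~\cite[\S6]{meester} and is included with a short proof. The second brings the iterates back to a bounded set. In both, the constants depend on $P$ and $\epsilon$ but not on $R$.

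\subsection{Error contraction and bounded iterates}
\begin{lemma}
\label{local}
\begin{enumerate}[label=\bf\alph*]
\item A $b>0$ exists such that $\EE_\nu\norm{\nu'-\mu^*}^2\leq(C/R)\norm{\nu-\mu^*}^2$ whenever $\norm{\nu-\mu^*}<b$.
\item For all $K_0$ and $\delta>0$, $\sup_{\norm{\nu}\leq K_0}\PP_\nu(\norm{\nu'-\mu^*}>\delta)\to0$ as $R\to\infty$.
\end{enumerate}
\end{lemma}
\textbf{Proof.}
The floor can be ignored, as it does not increase the error.

\textbf{a.} Let $\eta=\norm{\log(\nu/\mu^*)}\leq C\norm{\nu-\mu^*}$. Then $|\phi_\nu+\alpha^*|\leq2\eta$, so \eqref{score} gives $|\hat\alpha-\alpha^*|\leq2\eta$, and also $|\log(Y(\alpha)/\mu^*(X_0))|\leq5\eta\tau$ for $|\alpha-\alpha^*|\leq2\eta$. For these $\alpha$ and small $b$, the geometric tail of $\tau$ bounds the variance of $Y(\alpha)$ by $C\eta^2$. As $\log\hat\mu_0$ has slope at least one,
\[
|\hat\alpha-\alpha^*|\leq\min\bigl(1,|\log\hat\mu_0(\alpha^*)|\bigr)\leq2\,|\hat\mu_0(\alpha^*)-1|,
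\]
whence $\EE_\nu(\hat\alpha-\alpha^*)^2\leq C\eta^2/R$. For $x\in A$ the function $\hat\mu_x$ is independent of $\hat\alpha$, and $\mu_x$ is Lipschitz near $\alpha^*$. Given $\hat\alpha$, the mean of $(\hat\mu_x(\hat\alpha)-\mu^*(x))^2$ is therefore at most $C(\hat\alpha-\alpha^*)^2+C\eta^2/R$. Take expectations and sum over~$x$.

\textbf{b.} Let $\alpha<\alpha_0$. The quantity $\EE_{\nu,x}[Y(\alpha);\tau>n]$ does not depend on $\nu$ and vanishes as $n\to\infty$, while on $\{\tau\leq n\}$ the score is bounded uniformly in $\norm{\nu}\leq K_0$. So $\hat\mu_x(\alpha)\to\mu_x(\alpha)$ in probability, uniformly in these $\nu$. Apply this at $\alpha^*\pm\eta$ for small $\eta$. Since $\mu_0(\alpha^*-\eta)<1<\mu_0(\alpha^*+\eta)$, the root lies between these two points with probability tending to one, and monotonicity of $\hat\mu_x$ finishes the proof.~\qed

\subsection{Back in a bounded set in $d$ steps}
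\begin{lemma}
\label{return}
Constants $K_0$ and $c>0$ exist such that $\PP_\nu(\norm{\mu^{(d)}}\leq K_0)\geq c^R$ for all $\nu\in\calN$ and all $R$.
\end{lemma}
\textbf{Proof.}
An $\eta$-path for $\nu$ is a path, possibly of length zero or passing through $0$, all of whose transitions have $Q_\nu\geq\eta$. Let $\calN_k(\eta)$ consist of the $\nu$ for which some set $Z\subset A$ of $k$ states can be reached from every state of $S$ by an $\eta$-path. If $y$ maximizes $\nu$ among the successors of $0$ in $A$, then $(P\nu)(0)\leq\max(1,\nu(y))$ and $Q_\nu(0,y)\geq p\epsilon_0$. Thus $\calN=\calN_d(p\epsilon_0)$. It suffices to show that from $\nu\in\calN_k(\eta)$, with probability at least $c^R$, one has $\nu'\in\calN_{k-1}(\eta')$ if $k\geq2$ and $\norm{\nu'}\leq C$ if $k=1$, where $c$, $C$ and $\eta'>0$ depend only on $\eta$, $P$ and $\epsilon$.

\emph{The trajectories from $0$.} Take a shortest $\eta$-path from $0$ to $Z$, and let $z_0$ be its endpoint. For a trajectory from $z_0$ let $a$ solve $Y(a)=C_1$, where $C_1=4p^{-d}$, and let $a_0$ be a median of $a$. Since $\QQ_{\nu,z_0}(Y(0)>4)\leq1/4$, one has $a_0\geq0$, and the event $\{a\leq a_0,\,Y(0)\leq4\}$ has probability at least $1/4$. Require all $R$ trajectories from $0$ to follow the path to $z_0$ and to continue in this event; this has probability at least $(\eta^d/4)^R$. By~\eqref{edge} their scores are at least $1$ at $a_0$ and at most $4\eta^{-d}$ at $0$. Therefore
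\[
-\log(4\eta^{-d})\leq\hat\alpha\leq\min(a_0,\log(1/p)).
\]
Fix these trajectories. Then $\QQ_{\nu,z_0}(Y(\hat\alpha)\leq C_1)\geq1/2$, and every $\eta$-path of length at most $d$ contributes to $Y(\hat\alpha)$ a factor in $[1/C_2,C_2]$, for a constant $C_2$.

\emph{The other trajectories.} Let $j(x)\leq d-1$ be the length of a shortest $\eta$-path from $x$ to $Z\cup\{0\}$. If $j(x)>0$, let $f(x)$ be the next state on such a path. Iterating $f$ leads from $x$ to a state $z(x)\in Z\cup\{0\}$, with $z(x)=x$ if $j(x)=0$. For $z\in Z$ let $q_z$ be the lower quantile function of $Y(\hat\alpha)$ under $\QQ_{\nu,z}$ and put
\[
I_{z,j}=\Bigl[q_z\bigl(\tfrac12-\tfrac{j+1}{4d}\bigr),\ q_z\bigl(\tfrac12-\tfrac{j}{4d}\bigr)\Bigr].
\]
Each interval has probability at least $1/(4d)$, and the intervals move to the right as $j$ decreases. Require every trajectory from every $x\in A$ to follow $f$ to $z(x)$ and, if $z(x)\neq0$, to continue with a score in $I_{z(x),j(x)}$. This has probability at least $(\eta^d/(4d))^{dR}$ and implies:
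\begin{enumerate}[label=(\roman*)]
\item $\nu'(x)\leq C_1C_2$ if $z(x)\in\{0,z_0\}$;
\item $\nu'(y)\geq\epsilon_0C_2^{-2}\,\nu'(x)$ if $z(x)\in Z$ and $y$ lies on the $f$-path from $x$ to $z(x)$.
\end{enumerate}
For $k=1$, (i) is the required bound.

\emph{Removal of $z_0$.} Let $k\geq2$ and $\eta'=p\epsilon_0/(C_1C_2^2)$. Let $\Gamma$ be the set of states reached from an arbitrary given state by $\eta'$-paths for $\nu'$, and let $x$ maximize $\nu'$ on $\Gamma$. For $u\in\Gamma$, a successor of $u$ with the largest value of $\nu'$ is chosen with probability at least $p$, so it belongs to $\Gamma$. Hence $(P\nu')(u)\leq\nu'(x)$ and
\[
Q_{\nu'}(u,y)\geq p\,\nu'(y)/\nu'(x)\qquad\text{for every edge $(u,y)$ with $u\in\Gamma$.}
\]
If $z(x)\notin\{0,z_0\}$, then (ii) shows that the $f$-path from $x$ to $z(x)$ lies in $\Gamma$. Otherwise (i) shows that no edge leaves $\Gamma$, so $\Gamma=S$. In both cases $\Gamma$ meets $Z\setminus\{z_0\}$, which proves $\nu'\in\calN_{k-1}(\eta')$.~\qed

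\subsection{Proof of the convergence theorem}
Choose $R_0$ such that for $R\geq R_0$ the factor in Lemma~\ref{local}a is at most $1/8$ and the supremum in Lemma~\ref{local}b, with $K_0$ from Lemma~\ref{return} and $\delta=b/2$, is at most $1/2$. As in~\cite[Theorem~2]{meester}, a truncated test function is used: $V(\nu)=\min(1,\norm{\nu-\mu^*}^2/b^2)$. The process $V(\mu^{(n)})$ is a supermartingale. If $V(\nu)<1$ then $\EE_\nu V(\mu^{(d+1)})\leq V(\nu)/8$, and if $V(\nu)=1$ then $\EE_\nu V(\mu^{(d+1)})\leq1-\frac38c^R$. So $\EE V(\mu^{(n)})\leq C\rho^n$, and summation gives~\eqref{geom}.

In particular, almost surely there is a $k$ with $\norm{\mu^{(j)}-\mu^*}<b$ for all $j\geq k$. For $n>k$,
\[
\EE\bigl[4^n\norm{\mu^{(n)}-\mu^*}^2;\ \norm{\mu^{(j)}-\mu^*}<b\text{ for }k\leq j<n\bigr]\leq b^2\,8^k\,2^{-n}.
\]
This is summable in $n$, which proves the almost sure rate.~\qed

\section{The budget theorems}
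\label{budget}
\begin{theorem}
\label{tailthm}
Let $R\geq R_0$, $\mu^{(0)}\in\calN$ and $\delta>0$. For every irreducible $P$ there is a $\rho_1<1$ with $F_\delta(t)\leq C\rho_1^{\log^*t}$. If all entries of $P$ are positive, $d\geq2$ and $\mu^{(0)}\neq\mu^*$, then
\[
F_\delta(t)=\Bigl(1-\frac1d+o(1)\Bigr)^{\log^*t}\qquad(t\to\infty).
\]
The lower bound contained in this formula holds for every $R\geq1$.
\end{theorem}
In the second case, therefore, no fixed iterated logarithm of the total cost until the error stays below $\delta$ has a finite mean. The next theorem shows that such costs need not be rare.

\begin{theorem}
\label{towerthm}
An absolute constant $c_0$ exists with the following property. Let all entries of $P$ be positive, $d\geq2$, $R\geq1$ and $M=(R/p)^{c_0}$. Suppose the second largest entry of $\mu^{(0)}$ is at least $M$, and the largest is at least $M$ times the second largest. Then for every floor and every $n\geq0$
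\[
\PP\bigl(\norm{\mu^{[\tow(n)]}}\geq M^2\bigr)\geq1-\frac{2n+1}{d+1},
\qquad\text{whereas }\norm{\mu^*}\leq1/p.
\]
\end{theorem}

\begin{corollary}
\label{ones}
For all $d\geq2$ and $R\geq1$ there is a substochastic matrix of rank one, with entries at least $(dR)^{-c_1}$ for an absolute constant $c_1$, such that from $\mu^{(0)}\equiv1$ and for every floor
$F_{1/2}\bigl(\tow(\lfloor(d-1)/4\rfloor)\bigr)\geq1/2$.
\end{corollary}

The proofs rest on two lemmas about a single iteration, one on the number of large estimates and one on their spacing. These come first, followed by the lower and the upper bounds.

Unless stated otherwise, $P$ is strictly positive in this section and $d\geq2$, so $1/p\geq d+1\geq3$. For $\nu\in\calN$ let $K=\norm{\nu}$, let $J$ be the maximum of $1$ and the second largest entry of $\nu$, and put
\[
\Lambda=\log(K/J),\qquad s=\Lambda\sqrt J\leq K.
\]
Primes and subscripts $n$ on these quantities refer to $\nu'$ and $\mu^{(n)}$. Call $\nu$ \emph{peaked} if $K/J\geq R^2(\me/p)^4$. When $K>1$, label the states so that $\nu(1)=K$. Then $pK\leq(P\nu)(x)\leq K$ and $pJ\leq\sum_{y\neq1}P(x,y)\nu(y)\leq J$, so for all $x\in S$
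\begin{equation}
\label{posbounds}
Q_\nu(x,1)\geq p,\qquad
\frac{Q_\nu(x,0)}{Q_\nu(x,1)}\leq\frac1{pK},\qquad
\frac pJ\leq\frac{Q_\nu(x,0)}{1-Q_\nu(x,1)}\leq\frac1{pJ}.
\end{equation}
In particular, from any state the chain enters $0$ before it enters $1$ with probability at most $1/(pK)$, and
\begin{equation}
\label{slow}
\PP_\nu(W\leq t)\leq t/(pK).
\end{equation}
In Sections~\ref{ranksec} and~\ref{sepsec} every constant $C$ is bounded by an absolute power of $R/p$ and does not depend on the floor.

\subsection{The number of large estimates}
\label{ranksec}
\begin{lemma}
\label{ranks}
Let $K>1$ and $w\geq1$. Let $U^+$ be the number of $x\in A$ with $\hat\mu_x(\hat\alpha)>\me^w$, and $U^-$ the number with $\hat\mu_x(\hat\alpha)\geq\me^{-w}$. With $\eta=C(K^{-1}+w^{-1/2})$, for $0\leq k\leq d$,
\[
\PP_\nu(U^+\geq k)-\eta\ \leq\ 1-\frac k{d+1}\ \leq\ \PP_\nu(U^-\geq k)+\eta.
\]
\end{lemma}
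\textbf{Proof.}
Cut each trajectory at $\sigma=\inf\{n\geq1:X_n\in\{0,1\}\}$. If $X_\sigma=1$, its remainder is the part after $\sigma$; if $X_\sigma=0$, let its remainder be an independent trajectory from $1$. The $(d+1)R$ remainders are independent with law $\QQ_{\nu,1}$. Let $\tilde\mu_x(\alpha)$ be the average score of those belonging to starting point $x$. The functions $\tilde\mu_0,\ldots,\tilde\mu_d$ are independent and identically distributed.

By~\eqref{posbounds}, $\sigma$ has mean at most $1/p$. Since $|\log l_\nu|\leq\log(1/p)-\log Q_\nu$, the mean of $|\log l_\nu|$ over one transition from any state is at most $\log(1/p)+\log(d+1)$. So the sum $H$ of $1+|\log l_\nu|$ over all transitions up to the cuts has mean at most $C$. By~\eqref{root} the same holds for $1+|\hat\alpha|$. Outside an event of probability $\eta$, therefore, all cuts occur in state $1$ and $(1+|\hat\alpha|)H\leq w/2$, whence
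\[
|\log\hat\mu_x(\hat\alpha)-\log\tilde\mu_x(\hat\alpha)|\leq w/2,\qquad x\in S.
\]
Let $a_x^\pm$ solve $\tilde\mu_x(\alpha)=\me^{\pm w/2}$. The case $x=0$ gives $a_0^-\leq\hat\alpha\leq a_0^+$, and then the other cases give
\[
U^+\leq\#\{x\in A:a_x^+<a_0^+\},\qquad U^-\geq\#\{x\in A:a_x^-\leq a_0^-\}.
\]
With ties broken at random, the rank of one among $d+1$ independent and identically distributed variables is uniform.~\qed

\subsection{Separation of the estimates}
\label{sepsec}
Let $\nu$ be peaked and $r=1-Q_\nu(1,1)$. Then $0<r\leq\me^{-\Lambda}/p$, so $r\leq1/2$ and $r\Lambda\leq1$. The \emph{skeleton} of a trajectory is obtained by deleting its transitions $1\to1$. Let $T$ be the number of deleted transitions, $N$ the number of visits of the skeleton to $1$, and $D$ the number of transitions into states other than $1$. Then $D\geq\max(N,1)$ and the skeleton has at most $2D$ transitions. Given the skeleton, $T$ is a sum of $N$ independent geometric variables with mass function $r(1-r)^k$, $k\geq0$. With $Y^\circ$ the score of the skeleton,
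\begin{equation}
\label{split}
\log Y(\alpha)=\psi(\alpha)\,T+\log Y^\circ(\alpha),\qquad\psi(\alpha)=\alpha+\log l_\nu(1,1)\leq\alpha.
\end{equation}
Every transition has $l_\nu\geq p$, and those into states other than $1$ have $l_\nu\geq p\,\me^\Lambda$. As $\nu$ is peaked,
\begin{equation}
\label{bonus}
\log Y^\circ(\alpha)\geq D\bigl(\Lambda-2\log(\me/p)\bigr)\geq\tfrac12D\Lambda+\log R\qquad\text{for $\alpha\geq-1$.}
\end{equation}

\begin{lemma}
\label{separation}
If $\nu$ is peaked, then with probability at least $1-Cs^{-1/4}$ any two of the numbers $\log\hat\mu_x(\hat\alpha)$, $x\in S$, differ by more than $\sqrt s$.
\end{lemma}
\textbf{Proof.}
First $\psi(\hat\alpha)$ is bounded away from zero. Let $u=s^{1/4}\geq1$ and define $\alpha_1$ by $\psi(\alpha_1)=-r\Lambda/u$, so $\alpha_1\geq-1$. Consider the first trajectory from $0$. Given its skeleton, $T$ has mean at most $D/r$, so $(r\Lambda/u)T<D\Lambda/2$ with probability at least $1-2/u$. In that case \eqref{split} and~\eqref{bonus} give $Y(\alpha_1)>R$, hence $\hat\alpha<\alpha_1$ and
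\begin{equation}
\label{slope}
|\psi(\hat\alpha)|\geq r\Lambda/u.
\end{equation}

Fix trajectories from $0$ for which \eqref{slope} holds, and consider a trajectory from $x\in A$. Given its skeleton, with $N\geq1$, no value of $T$ has probability above $2r/\sqrt N$. For $N=1$ this is clear. For $N\geq2$ it follows by Fourier inversion, since on $[-\pi,\pi]$ the characteristic function of $T$ has modulus
\[
\Bigl(1+\frac{4(1-r)\sin^2(\xi/2)}{r^2}\Bigr)^{-N/2}\leq\Bigl(1+\frac{N\xi^2}{\pi^2r^2}\Bigr)^{-1}.
\]
Let $I$ be an interval of length $h\geq1$. By~\eqref{split} and~\eqref{slope}, at most $1+hu/(r\Lambda)$ values of $T$ put $\log Y(\hat\alpha)$ in $I$, so this has conditional probability at most $4hu/(\Lambda\sqrt N)$.

By~\eqref{posbounds}, $N=0$ has probability at most $1/(pK)$. Also, after leaving state $1$ the chain fails to return with probability at most $1/(pJ)+1/(pK)$, so each positive value of $N$ has probability at most $2/(pJ)$. Splitting at $N=J$ gives $\EE_{\nu,x}[N^{-1/2};N\geq1]\leq(1+4/p)/\sqrt J$. Altogether,
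\[
\QQ_{\nu,x}\bigl(\log Y(\hat\alpha)\in I\bigr)\leq Chu/s.
\]

Now let $y\in S\setminus\{x\}$ and fix the trajectories from $y$ as well. The logarithms of the average and of the largest of $R$ scores differ by at most $\log R$. So $|\log\hat\mu_x(\hat\alpha)-\log\hat\mu_y(\hat\alpha)|\leq\sqrt s$ requires the logarithm of one of the $R$ scores from $x$ to fall in a fixed interval of length $h=2\sqrt s+\log R$. This has probability at most $Cs^{-1/4}$. Sum over all pairs.~\qed

\medskip

Take $w=\sqrt s$ in Lemma~\ref{ranks}. Since $\log\hat\mu_0(\hat\alpha)=0$, one has $U^+=U^-$ on the event of Lemma~\ref{separation}. Call the iteration a \emph{jump} if this event occurs with $U^+\geq2$, and a \emph{stall} if it occurs with $U^+=1$. For peaked $\nu$ the two lemmas give, with $C_0$ an absolute power of $R/p$,
\begin{equation}
\label{jumpprob}
\PP_\nu(\text{jump})\geq\frac{d-1}{d+1}-C_0s^{-1/4},\qquad
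\PP_\nu(\text{stall})\geq\frac1{d+1}-C_0s^{-1/4}.
\end{equation}
As the floor is at most one, $J'=1$ after a stall and $J'\geq\me^{\sqrt s}$ after a jump. Hence
\begin{equation}
\label{growth}
\Lambda'\geq\sqrt s\ \text{ after either},\qquad
s'\geq\sqrt s\ \text{ after a stall},\qquad
s'\geq\me^{\sqrt s/2}\ \text{ after a jump}.
\end{equation}

\subsection{Proofs of the lower bounds}
\textbf{Proof of Theorem~\ref{towerthm}.}
Take $c_0$ large; note that $M\geq3^{c_0}$. Then $\mu^{(0)}$ is peaked, $s_0\geq\sqrt M$ and $K_0\geq M^2$. As long as all iterations are jumps, \eqref{growth} shows that the iterates are peaked, that $s_{j+1}\geq\exp(s_j^{1/3})\geq16s_j$, and that $K_j\geq M^2$. By~\eqref{jumpprob} the first $n$ iterations are jumps, except with probability at most $2n/(d+1)+2C_0M^{-1/8}$. In that case $K_n\geq s_n\geq\tow(n)^2$ by~\eqref{towlow}. By~\eqref{slow} the next iteration then costs more than $\tow(n)$, except with probability at most $1/(p\sqrt{K_n})\leq1/(pM)$, and $\mu^{[\tow(n)]}$ is one of $\mu^{(0)},\ldots,\mu^{(n)}$. Finally, $2C_0M^{-1/8}+1/(pM)\leq p\leq1/(d+1)$ for large $c_0$. The bound on $\mu^*$ follows from $p\,\mu^*(y)\leq\mu^*(0)$.~\qed

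\medskip

\textbf{Proof of Corollary~\ref{ones}.}
Let $P\equiv1/(d+1)$, $M=(R(d+1))^{c_0}$ and $v=(1,M^2,M,1,\ldots,1)$. The matrix
\[
\tilde P(x,y)=M^{-2}P(x,y)\,v(y)/v(x)
\]
is substochastic, has rank one, and has eigenvector $1/v$. Its kernel at $\nu/v$ is the kernel of $P$ at $\nu$, and its scores at $\alpha+2\log M$ are those of $P$ at $\alpha$, divided by $v(X_0)$. So a run for $\tilde P$ from the constant vector, with floor $\tilde\epsilon$, is a run for $P$ from $v$ with floor $v\tilde\epsilon\leq1$, divided by $v$. Theorem~\ref{towerthm} applies to the latter. An entry of at least $M^2$ there corresponds to an error of at least $1-M^{-2}>1/2$ for $\tilde P$.~\qed

\medskip

For Theorem~\ref{tailthm} it must be shown that the peaked vectors can be reached.

\begin{lemma}
\label{ignition}
Let $\nu\neq\mu^*$ and $s_*<\infty$. There is a choice of trajectories for at most two iterations that leads from $\nu$ to a peaked vector with $s\geq s_*$.
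\end{lemma}
\textbf{Proof.}
All $R$ trajectories from the same state are taken equal. Suppose first that $\phi_\nu(x)>\min_S\phi_\nu$ for some $x\in A$, and let the minimum be attained at $y$. From $0$ take the trajectory $0\to0$ if $y=0$, and otherwise $0\to y\to\cdots\to y\to0$ with a long stay. By~\eqref{score}, $\hat\alpha$ is as close to $-\phi_\nu(y)$ as desired, so $\hat\alpha+\phi_\nu(x)>0$. From $x$ take $k$ transitions $x\to x$ and then go to $0$; from the other states go to $0$ at once. As $k\to\infty$, $\nu'(x)\to\infty$ while the other entries stay fixed, so $\Lambda'\to\infty$.

In the remaining case $\phi_\nu$ equals its minimum $\phi_A$ throughout $A$. As $P$ is positive and $\nu/\mu^*$ is not constant, $\phi_\nu<-\alpha^*$ where $\nu/\mu^*$ is maximal and $\phi_\nu>-\alpha^*$ where it is minimal. So it is minimal only at $0$, which gives $\phi_\nu(0)>\phi_A$ and $\nu>\mu^*\geq\epsilon$ on $A$. Trajectories of length $k$ from $0$ yield
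\[
\kappa:=\me^{\hat\alpha+\phi_A}=\me^{-(\phi_\nu(0)-\phi_A)/k}<1,
\]
and $\kappa^2\nu>\epsilon$ on $A$ for large $k$. Trajectories of length one from $A$ then give $\nu'=\kappa\nu$ on $A$. Using length two from state $1$ instead lowers only the entry at $1$; this raises $\phi_{\nu'}(1)$ and lowers $\phi_{\nu'}(2)$. So $\phi_{\nu'}(1)\neq\phi_{\nu'}(2)$ for one of the two choices, and the first case applies to that $\nu'$.~\qed

\medskip

\textbf{Proof of the lower bound in Theorem~\ref{tailthm}.}
Fix $0<q<1-1/d$ and choose $j$ such that
\[
\frac{d-1}{d+1}\sum_{i<j}(d+1)^{-i}=\Bigl(1-\frac1d\Bigr)\bigl(1-(d+1)^{-j}\bigr)>q.
\]
A \emph{block} consists of fewer than $j$ stalls followed by a jump. Put $a=2^{-j-1}$. By~\eqref{jumpprob} and~\eqref{growth}, if $s_*$ is large enough the following holds for every peaked starting vector with $s\geq s_*$. A block occurs with probability at least $q$. The starting vector and all iterates in the block are peaked and have norm above $\norm{\mu^*}+\delta$. The block raises $s$ to at least $\exp(s^a)\geq s_*$.

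The trajectories of Lemma~\ref{ignition} occur with a probability $c>0$ and have a cost $t_0$, neither depending on $t$. They are followed by $\log^*t$ blocks with probability at least $q^{\log^*t}$. After these $K\geq t^2$ by~\eqref{towlow}, and by~\eqref{slow} the next iteration costs more than $t$ with probability at least $1-1/(pt)$. For $t\geq\max(t_0,2/p)$ this gives $F_\delta(t)\geq\frac12c\,q^{\log^*t}$.~\qed

\subsection{Proofs of the upper bounds}
Constants may now depend on $P$, $\epsilon$, $R$, $\delta$ and $\mu^{(0)}$. Write $k=\log^*t$ and take $t$ large.

\paragraph{Irreducible matrices.}
By~\eqref{edge} and~\eqref{root} a transition multiplies $Y(\hat\alpha)$ by at most $\norm{\nu}/(p\epsilon_0)$. With~\eqref{meantau} this gives
\[
\EE_\nu\bigl[W+\log\norm{\nu'}\bigr]\leq C\norm{\nu}^{d+1}.
\]
Let $y_0=\me^k$ and $y_{n+1}=\exp(y_n^{d+2})$. By Markov's inequality, outside an event of probability $\sum_nC/y_n\leq C\me^{-k}$, the norm of $\mu^{(n)}$ and the cost of the $n$th iteration are at most $y_n$ for all $n$. By~\eqref{towup} the first $\lfloor k/2\rfloor$ iterations then fit in the budget, and \eqref{geom} yields $F_\delta(t)\leq C\me^{-k}+C\rho^{k/2}$.

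\paragraph{Positive matrices.}
The growth bound can be sharpened to
\begin{equation}
\label{sharpgrowth}
\EE_\nu[\log(\me K')]\leq CJ\log(\me K),\qquad\nu\in\calN.
\end{equation}
If $\nu$ is not peaked this follows as above, since $m=1$ and $\EE_\nu W\leq CK\leq CJ$. If $\nu$ is peaked, \eqref{split} and~\eqref{bonus} show that all scores are at least one at the zero of $\psi$, so $\psi(\hat\alpha)\leq0$. Then only the at most $2D$ transitions of the skeleton can increase a score, and $D$ has mean at most $J/p$ by~\eqref{posbounds}.

Choose $n_1=O(k)$ with $\rho^{n_1}\leq2^{-k}$. By~\eqref{geom} and $\EE_\nu W\leq CK$,
\begin{equation}
\label{reduce}
F_\delta(t)\leq C2^{-k}+Cn_1t^{-1/2}+\PP\Bigl(\max_{n<n_1}K_n>\sqrt t\Bigr).
\end{equation}
Let $w=\me^k$, so $w\geq n_1$. An iterate has type $0$, $1$ or $2$ if none, one, or at least two of its entries exceed $\me^w$; the initial vector has type $0$. By Lemma~\ref{ranks}, an iterate of nonzero type is followed by type $0$ with probability at least $1/(d+1)-o(1)$, and by type $2$ with probability at most $(d-1)/(d+1)+o(1)$, uniformly. From such an iterate, therefore, $j$ further iterates of type $2$ occur before the next one of type $0$ with probability at most $(1-1/d+o(1))^j$.

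Put $h_n=\log\log(\me K_n)$. By~\eqref{sharpgrowth}, outside an event of probability $Cn_1/w\leq C2^{-k}$,
\[
h_{n+1}\leq h_n+\log w+\log J_n\qquad\text{for all $n<n_1$.}
\]
Then $h_{n+1}\leq h_n+2w$ if $\mu^{(n)}$ has type $0$ or $1$, and $h_{n+1}\leq h_n+w+\me^{h_n}$ if it has type $2$. Moreover $h_n\leq w$ for type $0$. Let $y_0=4w^2$ and $y_{j+1}=\exp(y_j^2)$, so that $y_{j+1}\geq y_j+w+\me^{y_j}+2wn_1$. By induction, $h_n\leq y_j$ for $n<n_1$, where $j$ counts the iterates of type $2$ before $n$ and since the last one of type $0$. By~\eqref{towup}, $K_n>\sqrt t$ now forces $j\geq k-\log^*k-C$. Summing over the position of the first of these $j$ iterates bounds the last term of~\eqref{reduce} by
\[
C2^{-k}+n_1\bigl(1-1/d+o(1)\bigr)^{k-\log^*k-C}.
\]
Since $1-1/d\geq1/2$, this completes the proof of Theorem~\ref{tailthm}.~\qed

\section{A confined root, and Markov chain expectations}
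\label{confined}
Suppose an $\alpha_{\max}\in[\alpha^*,\alpha_0)$ is known and that $\hat\alpha$ is replaced by the nearest point of $[0,\alpha_{\max}]$ before step~3. Call this the \emph{confined} algorithm. For $\alpha_{\max}>\alpha^*$ it is the situation covered by the proof in~\cite[\S6]{meester}. For stochastic $P$ and $\alpha_{\max}=0$ the trajectories from $0$ play no role. One then has an instance of the algorithm for expectations of~\cite[Theorem~1]{meester}, with a unit reward on entering $0$, no discounting, and every state of $A$ as a starting point.

\begin{theorem}
\label{polythm}
For the confined algorithm and every $\delta>0$:
\begin{enumerate}[label=\bf\alph*]
\item For every irreducible $P$, all sufficiently large $R$ and every $\mu^{(0)}\in\calN$, one has $F_\delta(t)\leq Ct^{-1/m}(\log t)^{1+1/m}$ for $t\geq2$.
\item For every $m\geq2$ there are a stochastic $P$ with this value of $m$, and a $\mu^{(0)}$ within a factor two of $\mu^*$, such that $F_\delta(t)\geq t^{-1/m-o(1)}$ for every $R$, every floor and every $\alpha_{\max}\in[0,\alpha_0)$.
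\end{enumerate}
\end{theorem}
\textbf{Proof.}
\textbf{a.} Confinement does not increase $|\hat\alpha-\alpha^*|$, so Lemma~\ref{local} remains valid. Now $\EE_\nu\norm{\nu'}\leq1+\sum_x\mu_x(\alpha_{\max})$ for all $\nu$, so Markov's inequality replaces Lemma~\ref{return}, and \eqref{geom} follows as before. Choose $n_1=O(\log t)$ with $\rho^{n_1}\leq1/t$. By~\eqref{meantau},
\[
\PP_\nu(W>t/n_1)\leq\min\bigl(1,C\norm{\nu}^mn_1/t\bigr)\leq\norm{\nu}\,(Cn_1/t)^{1/m}.
\]
Take expectations at $\nu=\mu^{(n)}$ and sum over $n<n_1$.

\textbf{b.} Let $d=m$, $P(0,1)=1$ and $P(x,1)=P(x,x+1)=1/2$ for $x\in A$, where $m+1$ is read as $0$. Then $\alpha^*=0$ and $\mu^*\equiv1$. The cycle $1\to2\to1$ has probability $q(\nu)=Q_\nu(1,2)Q_\nu(2,1)\leq\nu(2)/\nu(1)$, and for $\alpha\geq0$ it multiplies the score by at least $1/(4q(\nu))$. Let $E_k$ be the event that all trajectories of an iteration take the shortest route to $0$, except the first one from state $1$, which goes $k$ times round the cycle before doing so. Then $\PP_\nu(E_k)=c(\nu)q(\nu)^k$. On $E_k$ the cost is $2k+O(1)$, $\nu'(1)\geq c'(\nu)(4q(\nu))^{-k}$, and the other entries of $\nu'$ do not depend on $k$.

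Let $\mu^{(0)}(1)=2$ and let the other entries be $1$, so $q(\mu^{(0)})=2/9<1/4$. Fix $\eta>0$. A suitable $E_k$ in the first iteration produces, with positive probability, a fixed $\mu^{(1)}$ for which $q=q(\mu^{(1)})$ is so small that $4q<1$ and $q\geq(4q)^{1+\eta}$. For any constant $B$, a suitable $E_k$ in the second iteration then gives $\mu^{(2)}(1)\geq Bt^{1/m}$, at cost $O(\log t)$ and with probability at least $c\,t^{-(1+\eta)/m}$. The other entries of $\mu^{(2)}$ are at most some $C_1$ that is independent of $B$ and $t$. In the third iteration a trajectory from $1$ has to end with $m$ consecutive moves $x\to x+1$, each of probability at most $C_1/(Bt^{1/m})$. It ends within $t$ transitions with probability at most $(C_1/B)^m$, which is below $1/2$ for $B=2C_1$. Otherwise $\mu^{[t]}=\mu^{(2)}$. Hence $F_\delta(t)\geq c\,t^{-(1+\eta)/m}$ for large $t$.~\qed

\medskip

Under the assumptions of~\cite[Theorem~1]{meester}, therefore, no fixed power of the budget bounds the error probability for all problems. Already for $m=3$ the mean absolute error can decay more slowly than the canonical Monte Carlo rate $t^{-1/2}$.

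\section{The effect of a ceiling}
\label{perspective}
All lower bounds above use that the iterates are unbounded. Suppose that step~3 also truncates them at a ceiling $\bar K\geq\norm{\mu^*}$; the value $p^{-d}$ always qualifies. Then Lemma~\ref{local} remains valid and Lemma~\ref{return} is trivial, so \eqref{geom} holds for large $R$. The cost of an iteration has a uniformly bounded exponential moment. By Chernoff's bound, for small $c$ the first $\lfloor ct\rfloor$ iterations fit in the budget except with exponentially small probability, and so $F_\delta(t)$ decays exponentially in $t$.

The ceiling has to be moderate to be useful, since runs with and without it coincide until it is first reached. In the setting of Theorem~\ref{towerthm}, any ceiling between $\norm{\mu^{(0)}}$ and $\tow(n)$ is reached with probability at least $1-(2n+1)/(d+1)$. By~\eqref{slow} the following iteration then costs more than $p\bar K/2$ with probability at least one half.

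The three versions of the algorithm thus satisfy the same convergence theorem when iterations are counted. As a function of the budget, their worst-case error probabilities are exponentially small in $t$ with a ceiling, in $\log t$ with a confined root, and in $\log^*t$ with neither. Truncation from above is not needed for convergence, but it determines the guarantee at a given cost.

\end{document}
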